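# Node prices meet random swaps: Counting spanning trees with nonuniform degree bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a bicriteria approximation scheme for counting degree-bounded spanning trees. Given an $n$-node graph with positive edge weights and degree bounds $B_v$, let $Z(B)$ be the total weight of the spanning trees that obey the bounds. The weight of a tree is the product of its edge weights. It is NP-hard even to decide whether $Z(B)>0$. Our randomized polynomial-time algorithm returns a number between $(1-\varepsilon)Z(B)$ and $(1+\varepsilon)Z(B+K)$, where $K_v=O(\sqrt{\log(B_v+2)})$. The violation depends neither on $n$ nor on the weights, and it is constant when the bounds are.

For arbitrary bounds, violation $k+12$ is achieved at the cost of a factor $\exp(33ne^{-k^2/96})$. Violation one is achieved deterministically at the cost of a factor $e^{11n}$. The main result extends to matroid bases when any two elements share at most one constraint, with a violation that also depends on the number of constraints per element.

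The algorithm adjusts Lagrangean node prices while running a random walk of single edge swaps with convex degree penalties. We prove that this walk mixes rapidly for all prices. We then prove that the penalties can be traded for hard degree bounds with no loss in the partition function.

**Keywords:** approximate counting, bicriteria approximation, degree-bounded spanning trees, Lorentzian polynomials, iterated rounding

## 1. INTRODUCTION

### 1.1 Formulation

Let $G=(V,E)$ be a connected graph on $n$ nodes with positive rational edge weights $w_e$ and integer degree bounds $B_v\ge1$. We may assume that $G$ is simple, since parallel edges can be merged by adding their weights. Put $w(T)=\prod_{e\in T}w_e$ and

$$Z(B)=\sum_{T:\ \deg_T(v)\le B_v\ \forall v} w(T),$$

where $T$ ranges over spanning trees. With unit weights, $Z(B)$ is the number of trees that obey the bounds. With $w_e=2^{-\beta c_e}$ and $\beta$ large, it determines the minimum cost of such a tree.

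Testing $Z(B)>0$ includes the Hamiltonian path problem, so the bounds must be relaxed. We ask for a number that lies, up to a factor $1\pm\varepsilon$, between $Z(B)$ and $Z(B+K)$ for a small violation $K$.

### 1.2 Previous work and our result

Fürer and Raghavachari [12] solved the feasibility problem with violation one by local search. For edge costs and nonuniform bounds, Könemann and Ravi [18] combined single edge swaps with Lagrangean node multipliers. They obtained degree $O(B_v+\log n)$ at a constant factor in cost. Goemans [14] reached optimal cost with violation two, and Singh and Lau reached violation one. Below, $P$ is the spanning tree polytope and $\delta(v)$ is the set of edges at $v$.

**Theorem 1 (see [20]).** *If $x\in P$ satisfies $x(\delta(v))\le B_v$ for all $v$, then for every cost vector $c$ some spanning tree $T$ has $c(T)\le c\cdot x$ and $\deg_T(v)\le B_v+1$ for all $v$.*

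Király, Lau and Singh [17] extended this to matroids. These results concern a single best tree. Bansal [9] rounds $x$ to a random tree with violation two and good concentration. Maximum-entropy distributions with Chernoff bounds [8] control degrees to within $O(\sqrt{B_v\log n}+\log n)$.

On the counting side, there is a fully polynomial randomized approximation scheme for the bases of one matroid [5], and recently for the common bases of two [11, 19]. Chen and Liu [11] also count degree-constrained forests under a restriction on the edge weights. Degree-bounded spanning trees lie outside these results, because their feasibility problem is already NP-hard. We know of no earlier counting scheme for them whose violation is independent of $n$.

**Theorem 2.** *There is a randomized algorithm that, given $G,w,B$ and $\varepsilon\in(0,1)$, returns a number $\widehat Z$ such that with probability at least $3/4$*

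$$(1-\varepsilon)\,Z(B)\ \le\ \widehat Z\ \le\ (1+\varepsilon)\,Z(B+K).$$

*Here*

$$K_v=12+\min\{k\in\mathbb Z_{\ge1}:\ k^2\ge192+96\ln(B_v+k)\}=O\big(\sqrt{\log(B_v+2)}\big).$$

*The running time is polynomial in the input length and $1/\varepsilon$.*

The violation can be made an absolute constant at some cost in accuracy.

**Theorem 3.**

1. *For every integer $1\le k\le n$, Theorem 2 holds with $K_v=k+12$ if its left-hand side is multiplied by $\exp(-33ne^{-k^2/96})$.*
2. *A deterministic polynomial-time algorithm returns $\widehat Z$ with $e^{-11n}Z(B)\le\widehat Z\le Z(B+1)$.*

We can also sample. Let $H$ denote entropy. Over all distributions on trees that obey the bounds, the maximum of $H(T)+\mathbb E\ln w(T)$ is $\ln Z(B)$.

**Theorem 4.** *Suppose $Z(B)>0$. In time polynomial in the input length and $1/\varepsilon$, one can generate a random spanning tree $T$ such that*

1. *$H(T)+\mathbb E\ln w(T)\ge\ln Z(B)-\varepsilon$, and*
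2. *with probability at least $1-\varepsilon$, $\deg_T(v)\le B_v+O(\sqrt{\log(n/\varepsilon)})$ for all $v$.*

Our proof of Theorem 2 works for matroids. Take a matroid on $E$, given by an independence oracle, and sets $\delta(v)\subseteq E$ for $v\in V$. Put $\deg_T(v)=|T\cap\delta(v)|$ and define $Z(B)$ as a sum over bases. Assume:

**(A)** *Every element lies in at most $\Delta$ of the sets $\delta(v)$, and any two distinct elements lie together in at most one of them.*

Simple graphs satisfy (A) with $\Delta=2$.

**Theorem 5.** *Under (A), Theorem 2 holds for matroid bases with $K_v=O\big(\Delta+\sqrt{\Delta\log(B_v+2)}\big)$.*

We have not optimized the constants. We leave open whether Theorem 2 holds with an absolute constant violation when the $B_v$ are unbounded, and whether the sampler can match the violation of the counting algorithm.

Several ingredients come from earlier work.

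- We rely on Lorentzian polynomials [5, 10], and we pair two polynomials by a differential operator as in [6, 7, 21].
- Coefficientwise products of such polynomials also underlie matroid intersection counting [11, 19], so Section 2 is close in spirit to that work.
- Deriving mixing from a covariance bound is the method of spectral independence [2, 3, 4]. Alev and Lau [2] use a condition like (A) for two partition matroids.
- Our rounding argument is a static counterpart of random-walk rounding [9]. Entropy bounds for discrepancy rounding in the cube appear in [1].

The main new step is inequality (5) below, which passes from penalties to hard bounds without loss.

Section 2 analyzes the swap chain for penalized bases. Section 3 describes the counting algorithm and proves its performance guarantee and running time.

## 2. A LOCAL SEARCH ALGORITHM TO SAMPLE PENALIZED BASES

From now on we work under (A), with a matroid of rank $r$ on $m$ elements and base polytope $P$. The letter $T$ denotes a basis and $X$ its incidence vector.

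### 2.1 Soft degree bounds

Put $\kappa=1/(4\Delta)$. Call a function $\varphi:\mathbb Z\to\mathbb R$ *mild* if

$$0\le\varphi(d+1)-2\varphi(d)+\varphi(d-1)\le\kappa\qquad\text{for all }d.$$

Given mild penalties $\varphi_v$, let

$$g(A)=\exp\Big(-\sum_v\varphi_v(\deg_A(v))\Big)\qquad(A\subseteq E).$$

A *soft measure* is a distribution $\mu(T)\propto w(T)g(T)$ on the bases of some matroid on $E$, with arbitrary positive weights $w$.

Conditioning on $J\subseteq T$ gives a soft measure. So does restricting to a face of $P$, because the vertices of a face are the bases of a matroid. The complement $E\setminus T$ also follows a soft measure, for the dual matroid with weights $1/w_e$ and penalties $\varphi_v(|\delta(v)|-d)$.

We use three facts from Brändén and Huh [10, Theorems 2.10, 2.25, 3.10 and Corollaries 2.11, 2.32].

- A homogeneous polynomial of degree $d\ge2$ with nonnegative coefficients is Lorentzian exactly when its support is M-convex and the Hessian of each partial derivative of order $d-2$ has at most one positive eigenvalue. The lattice points of a box with a given coordinate sum form an M-convex set.
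- Lorentzian polynomials are closed under products, nonnegative linear substitutions, and derivatives in nonnegative directions.
- The basis generating polynomial of a matroid is Lorentzian.

Let $I$ be a finite set of auxiliary coordinates. Let $Q$ be positive on the box $\Omega=\{0,1\}^E\times\{0,1,2\}^I$ and zero outside it. Write $\mathbf e_i$ for the unit vectors. For $a\in\Omega$, define a matrix on the coordinates $i$ with $a+\mathbf e_i\in\Omega$ by

$$R(a)_{ij}=1-\frac{Q(a)\,Q(a+\mathbf e_i+\mathbf e_j)}{Q(a+\mathbf e_i)\,Q(a+\mathbf e_j)}.$$

**Lemma 1.** *Suppose $R(a)\succeq0$ for all $a\in\Omega$, and let $N(y)=\sum_Tw(T)Q(1_T,y)$. Then*

$$\big(N(\mathbf e_i)N(\mathbf e_j)-N(0)N(\mathbf e_i+\mathbf e_j)\big)_{i,j\in I}\ \succeq\ 0.$$

*Proof.* Add one more auxiliary coordinate, called $0$, on which $Q$ does not depend inside the box. This preserves the hypothesis. Consider

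$$p(z,\zeta)=\sum_{|A|+|y|=r+2}Q(1_A,y)\,z^A\,\frac{\zeta^y}{y!}.$$

Its support is M-convex. For $a\in\Omega$ with $|a|=r$, the Hessian of $\partial^ap$ has entries $Q(a+\mathbf e_i+\mathbf e_j)$. Apart from zero rows and columns, it is congruent to $\mathbf 1\mathbf 1^{\top}-R(a)$, which has at most one positive eigenvalue. Hence $p$ is Lorentzian.

The polynomial $p'(z')=\sum_Tw(T)(z')^{E\setminus T}$ is Lorentzian as well. Apply $\prod_{e}(\partial_{z_e}+\partial_{z'_e})$ to $pp'$ and set $z=z'=0$. Only the terms with $A=T$ survive, so $\sum_{|y|=2}N(y)\zeta^y/y!$ is Lorentzian. Its Hessian is

$$\begin{pmatrix}N(0)&N(\mathbf e_j)\\ N(\mathbf e_i)&N(\mathbf e_i+\mathbf e_j)\end{pmatrix}_{i,j\in I}.$$

This matrix has at most one positive eigenvalue, and $N(0)>0$. The Schur complement of $N(0)$ is therefore negative semidefinite. ∎

### 2.2 A covariance bound

First take $I=\emptyset$ and $Q=g$, and fix $A\subseteq E$. Let $\gamma_v\in[0,\kappa]$ be defined by

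$$1-\gamma_v=\exp\big(-\varphi_v(d+2)+2\varphi_v(d+1)-\varphi_v(d)\big),\qquad d=\deg_A(v).$$

By (A), for distinct $e,f\notin A$ the entry $R_{ef}$ equals $\gamma_v$ if $e,f\in\delta(v)$, and equals $0$ if there is no such $v$. Also $R_{ee}=1$. Thus, on the coordinates outside $A$,

$$R=\sum_v\gamma_v1_{\delta(v)}1_{\delta(v)}^{\top}+\operatorname{diag}\Big(1-\sum_{v:\,e\in\delta(v)}\gamma_v\Big)\ \succeq\ \tfrac34\,\mathrm{Id}.\tag{1}$$

The slack in (1) gives the following bound.

**Lemma 2.** *A soft measure with marginals $x$ and covariance matrix $C$ satisfies*

$$C\preceq\tfrac43\operatorname{diag}(1-x_e),\qquad C\preceq\tfrac43\operatorname{diag}(x_e),\qquad C\preceq\tfrac83\operatorname{diag}\big(x_e(1-x_e)\big).$$

*Proof.* Let $I$ contain a copy $\hat e$ of every element $e$, and put

$$Q(1_A,y)=g(A)\prod_{e\notin A}s(y_{\hat e}),\qquad s(0)=1,\quad s(1)=2,\quad s(2)=\tfrac83.$$

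The block of $R$ on $E\setminus A$ is still (1). The coordinate $\hat e$ interacts only with itself and with $e$. If $e\in A$, then $R_{\hat e\hat e}\in\{0,1\}$. If $e\notin A$, then $(R_{e\hat e},R_{\hat e\hat e})$ is $(\frac12,\frac13)$ when $y_{\hat e}=0$ and $(\frac14,1)$ when $y_{\hat e}=1$. Both

$$\begin{pmatrix}3/4&1/2\\1/2&1/3\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}3/4&1/4\\1/4&1\end{pmatrix}$$

are positive semidefinite. So $R\succeq0$ by (1), and Lemma 1 applies.

Here $N(\mathbf e_{\hat e})/N(0)=\mathbb E[2-X_e]$, and

$$\frac{N(\mathbf e_{\hat e}+\mathbf e_{\hat f})}{N(0)}=\mathbb E[(2-X_e)(2-X_f)]-\tfrac43(1-x_e)\,1_{e=f}.$$

Lemma 1 is then exactly the first inequality. The second follows by passing to complements.

For the third, split a vector $u$ as $u_e=(1-x_e)u_e+x_eu_e$. Apply the second inequality to the first part and the first inequality to the second part:

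$$\operatorname{Var}(u\cdot X)\le\tfrac83\sum_eu_e^2\big((1-x_e)^2x_e+x_e^2(1-x_e)\big)=\tfrac83\sum_eu_e^2x_e(1-x_e).\qquad∎$$

The next lemma is needed only for Theorem 4.

**Lemma 3.** *For a soft measure and any $v$, the sequence*

$$N_v(y)=\mathbb E\exp\big(\varphi_v(\deg_T(v))-\varphi_v(\deg_T(v)+y)\big),\qquad y\in\mathbb Z,$$

*is log-concave.*

*Proof.* Fix $y_0$ and use one auxiliary coordinate $y$. Let $Q$ be $g$ with $\varphi_v$ evaluated at $\deg_A(v)+y_0+y$. The new coordinate behaves like an additional member of $\delta(v)$, with diagonal entry $\gamma_v$ or $1$. As in (1), $R$ is a nonnegative combination of rank-one matrices plus a nonnegative diagonal matrix. Lemma 1 gives $N_v(y_0+1)^2\ge N_v(y_0)N_v(y_0+2)$. ∎

### 2.3 The swap chain

One step of the *swap chain* removes a uniformly random element from the current basis. It then completes the remainder to a basis $T'$, chosen with probability proportional to $\mu(T')$.

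**Lemma 4.** *For every soft measure $\mu$, the swap chain has spectral gap at least $1/r^2$.*

*Proof.* For an independent set $J$ of size $r-k$ with $k\ge2$, the *local walk* moves from $e\notin J$ to $f\notin J+e$ with probability $\mu(f\in T\mid J+e\subseteq T)/(k-1)$. Alev and Lau [2] proved that if all these walks have second eigenvalue at most $\beta_k$, then the gap is at least $\frac1r\prod_{k=2}^r(1-\beta_k)$.

Condition on $J\subseteq T$ and let $x$ be the marginals. Let $u$ be supported outside $J$, with $\sum_ex_eu_e=0$. By Lemma 2, the quadratic form of the local walk at $u$ is

$$\frac{1}{k-1}\sum_{e\ne f}u_eu_f\,\mathbb E[X_eX_f]=\frac{\operatorname{Var}(u\cdot X)-\sum_ex_eu_e^2}{k-1}\le\frac{\sum_ex_eu_e^2}{3(k-1)}.$$

So we may take $\beta_k=1/k$, and the product telescopes. ∎

The swap chain has no negative eigenvalues. It is therefore within total variation distance $\xi$ of $\mu$ after $O(r^2\ln(1/(\xi\min_T\mu(T))))$ steps.

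## 3. COUNTING DEGREE-BOUNDED SPANNING TREES

Fix integers $b_v\ge B_v+1$ and mild penalties $\varphi_v$ that are nonnegative for $d\ge0$. We choose both in Section 3.1. For node prices $\lambda\in\mathbb R_{\ge0}^V$, define

$$f(\lambda)=\ln\sum_Tw(T)\,g(T)\,e^{-\sum_v\lambda_v(\deg_T(v)-b_v)}.\tag{2}$$

Let $\mu_\lambda$ be the distribution proportional to the summands. Prices only rescale the weights, so $\mu_\lambda$ is soft. The function $f$ is convex, with $\partial f/\partial\lambda_v=b_v-\mathbb E_{\mu_\lambda}\deg_T(v)$. Moreover,

$$H(\mu_\lambda)+\mathbb E_{\mu_\lambda}\ln\big(w(T)g(T)\big)=f(\lambda)-\lambda\cdot\nabla f(\lambda).\tag{3}$$

The algorithm raises prices at overloaded nodes and lowers them at underloaded ones. Its parameters $\Lambda,\tau,t^*$ are set in Section 3.5.

> **Algorithm 1**
>
> 1. If no $x\in P$ has $x(\delta(v))\le B_v$ for all $v$, return $0$.
> 2. Set $\lambda^0\leftarrow0$.
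> 3. For $i=0,\dots,t^*-1$:
>    - Run the swap chain for $\mu_{\lambda^i}$ to obtain estimates $d_v$ of the expected degrees.
>    - Set $\lambda_v^{i+1}\leftarrow\lambda^i_v+\tau(d_v-b_v)$, truncated to $[0,2\Lambda]$.
> 4. Let $\bar\lambda$ be the average of $\lambda^0,\dots,\lambda^{t^*-1}$. Return an estimate of $e^{f(\bar\lambda)}$.

If step 1 returns, then $Z(B)=0$ and the answer is valid. Otherwise, we show in Section 3.5 that $f$ attains its minimum $f^*$ over $\lambda\ge0$, and that the algorithm returns $(1\pm\varepsilon)e^{f^*}$. Keeping only the feasible bases in (2) gives

$$e^{f^*}\ \ge\sum_{T:\ \deg_T\le B}w(T)g(T).\tag{4}$$

Our main task is to prove

$$e^{f^*}\ \le\ Z(b+6\Delta)\tag{5}$$

under the condition

$$\varphi_v(b_v)\ \ge\ 12+6\ln b_v\qquad\text{for all }v.\tag{6}$$

Inequality (5) is not a concentration statement. A sample from $\mu_\lambda$ may violate the bounds $b+6\Delta$ at many nodes.

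### 3.1 Choosing the penalties

Let $q_v(d)=0$ for $d\le B_v$, and let $q_v(B_v+j)=\kappa j(j+1)/2$ for $j\ge1$. This function is mild, and $q_v(B_v+k)\ge k^2/(8\Delta)$.

For Theorems 2 and 5, take $\varphi_v=q_v$ and $b_v=B_v+k_v$. Here $k_v$ is the least positive integer with

$$\frac{k_v^2}{8\Delta}\ge12+6\ln(B_v+k_v).$$

Then (6) holds, and $g=1$ on feasible bases. By (4) and (5),

$$Z(B)\le e^{f^*}\le Z(B+K),\qquad K_v=k_v+6\Delta.$$

We have $k_v=O(\sqrt{\Delta\log(\Delta(B_v+2))})$, which gives the bound in Theorem 5. Setting $\Delta=2$ gives the formula in Theorem 2.

For Theorem 3(1), take $b_v=B_v+k$ and $\varphi_v(d)=q_v(d)+\eta d$, where $\eta=6e^{1-k^2/96}$. The inequality $\ln y\le y-1$ at $y=\eta b_v/6$ gives

$$12+6\ln b_v\le\eta b_v+k^2/16,$$

so (6) holds. Every feasible tree has $g(T)\ge e^{-2\eta n}$, and $2\eta\le33e^{-k^2/96}$. Again (4) and (5) give the claim.

### 3.2 Analysis: Performance guarantee

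For a real function $\theta$ on the bases and a point $x\in P$, define

$$\Phi_\theta(x)=\max\{H(\mu)+\mathbb E_\mu\theta(T):\ \mu\text{ has marginals }x\}.$$

Then $\Phi_\theta(x)\le\ln\sum_Te^{\theta(T)}$ and $\Phi_\theta(1_T)=\theta(T)$. The function $\Phi_\theta$ is concave and upper semicontinuous on a polytope, hence continuous [13].

Let $P_x$ be the minimal face of $P$ containing $x$. We use the following standard facts on exponential families [22, Chapter 3].

- The maximizing distribution has the form $\mu(T)\propto e^{\theta(T)+t\cdot1_T}$ on the bases in $P_x$, for some vector $t$.
- The range of its covariance matrix $C$ is the direction space of $P_x$.
- $\Phi_\theta$ is smooth on the relative interior of $P_x$. Its second derivative at $x$ in the direction $Cu$ is $-u^{\top}Cu$.

Let $h(s)=-s\ln s-(1-s)\ln(1-s)$. We have $h''(s)=-1/(s(1-s))$ and $h(s)\le\min\{\ln2,\,2\sqrt s\}$. Let $E_x$ be the set of elements with $0<x_e<1$.

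The next lemma takes the place of the rank count in iterated rounding. It compares a soft measure with an arbitrary measure that has the same marginals.

**Lemma 5.** *Let $\theta=\ln(wg)$ for mild penalties, and let $\hat\theta$ be any real function on the bases. Let $S\subseteq V$ and $\rho\in\mathbb R_{\ge0}^E$. Suppose that $x$ is a local maximum of*

$$x'\mapsto\Phi_\theta(x')-\Phi_{\hat\theta}(x')-\sum_e\rho_eh(x'_e)$$

*among the points $x'\in P_x$ with $x'(\delta(v))=x(\delta(v))$ for all $v\in S$. Then*

$$\sum_{e\in E_x}\frac{\rho_e}{1+\rho_e}\ \le\ \frac83\,|S|.$$

*Proof.* Let $\mu$ and $\hat\mu$ attain $\Phi_\theta(x)$ and $\Phi_{\hat\theta}(x)$, and let $C$ and $\hat C$ be their covariance matrices. These matrices have the same range and the same diagonal $\sigma_e^2=x_e(1-x_e)$. The measure $\mu$ is soft. All variances and covariances below refer to $\mu$.

Let $Y_1,\dots,Y_s$, with $s\le|S|$, be an orthonormal basis for the span of the centered variables $\deg_T(v)$, $v\in S$. For $e\in E_x$ put

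$$\ell_e=\sum_{j}\operatorname{Cov}(X_e,Y_j)^2/\sigma_e^2.$$

We first bound $\sum_e\ell_e$. Fix $j$. Let $u_e=\operatorname{Cov}(X_e,Y_j)/\sigma_e^2$ on $E_x$ and $u_e=0$ elsewhere, and let $\alpha=\sum_eu_e^2\sigma_e^2$. By Cauchy–Schwarz and Lemma 2,

$$\alpha=\operatorname{Cov}(u\cdot X,Y_j)\le\sqrt{\operatorname{Var}(u\cdot X)}\le\sqrt{8\alpha/3}.$$

So $\alpha\le8/3$. Summing over $j$ gives $\sum_e\ell_e\le\frac83|S|$.

It remains to show that $\ell_e\ge\rho_e/(1+\rho_e)$ for each $e\in E_x$. Write

$$U=X_e-\sum_j\operatorname{Cov}(X_e,Y_j)Y_j=u\cdot X+\text{const},\qquad z=Cu.$$

Then $z_f=\operatorname{Cov}(X_f,U)$ for every $f$. Since $U$ is uncorrelated with every $Y_j$, we get $z(\delta(v))=0$ for $v\in S$. So both $z$ and $-z$ are allowed directions at $x$. For the same reason,

$$z_e=\operatorname{Var}U=u^{\top}Cu=\sigma_e^2(1-\ell_e).$$

Since the ranges agree, $z=\hat C\hat u$ for some $\hat u$. Cauchy–Schwarz for the form $\hat C$ gives $z_e^2\le\sigma_e^2\,\hat u^{\top}\hat C\hat u$. The second derivative of the objective in the direction $z$ is nonpositive, and therefore

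$$0\ \ge\ -u^{\top}Cu+\hat u^{\top}\hat C\hat u+\sum_{f\in E_x}\rho_f\frac{z_f^2}{\sigma_f^2}\ \ge\ -z_e+(1+\rho_e)\frac{z_e^2}{\sigma_e^2}.$$

If $z_e>0$, this says $(1+\rho_e)(1-\ell_e)\le1$. If $z_e=0$, then $\ell_e=1$. In both cases $\ell_e\ge\rho_e/(1+\rho_e)$. ∎

### 3.3 Proof of (5)

Imagine moving a fractional point towards a vertex of $P$. Keeping one degree fixed during this motion costs $O(\log b_v)$ units of entropy in total. When the expected degree of $v$ reaches $b_v$, deleting its penalty gains at least $\varphi_v(b_v)$, and by (6) this covers the cost. We make this accounting precise by an extremal argument.

Call a basis *good* if $\deg_T(v)\le b_v+6\Delta$ for all $v$. Fix $M>0$ and $\xi>0$. Let $\hat\theta(T)=\ln w(T)$ for good bases, and $\hat\theta(T)=\ln w(T)-M$ for the others. For $W\subseteq V$ let

$$\theta_W(T)=\ln w(T)-\sum_{v\notin W}\varphi_v(\deg_T(v)).$$

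Put $H_v(x)=\sum_{e\in\delta(v)}h(x_e)$ and

$$F_v(t)=\int_0^t\frac{6\,ds}{\max\{6\Delta,\ s,\ s^2/(4b_v)\}}.$$

The function $F_v$ is concave and differentiable, with $0<F_v'\le1/\Delta$. Let $c=\max\{4b_v,6\Delta\}$. Splitting the integral at $6\Delta$ and at $c$ gives

$$F_v(t)\le6+6\ln\frac{c}{6\Delta}+6\le12+6\ln b_v\le\varphi_v(b_v).\tag{7}$$

Call $v$ *safe* at $x$ if at most $b_v+6\Delta$ elements of $\delta(v)$ have $x_e>0$. Let $D$ be the set of points $x\in P$ at which every $v$ is safe or satisfies $x(\delta(v))\le b_v$. The set $D$ is compact. Define

$$\Gamma(W,x)=\Phi_{\theta_W}(x)-\Phi_{\hat\theta}(x)-\sum_{v\in W}F_v(H_v(x))-\xi\sum_eh(x_e).$$

Choose $(W,x)$ maximizing $\Gamma$ over $W\subseteq V$ and $x\in D$. Among all maximizers, choose one with $|W|$ largest.

**Claim 1.** *The point $x$ is integral.*

*Proof.* Let $S$ be the set of nodes that are not safe at $x$ and have $x(\delta(v))=b_v$.

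We first show that $S\subseteq W$. Suppose that $v\in S\setminus W$. Every distribution with marginals $x$ has $\mathbb E\deg_T(v)=b_v$. Jensen's inequality therefore gives

$$\Phi_{\theta_{W+v}}(x)\ge\Phi_{\theta_W}(x)+\varphi_v(b_v).$$

By (7), $\Gamma(W+v,x)\ge\Gamma(W,x)$. This contradicts the choice of $W$.

Now consider points $x'\in P_x$ close to $x$ with $x'(\delta(v))=b_v$ for all $v\in S$. They have the same support as $x$, so safe nodes remain safe. Unsafe nodes outside $S$ have slack. Hence these points lie in $D$.

Replace each $F_v$ by its tangent at $H_v(x)$. By concavity this does not increase $\Gamma(W,x')$, and it leaves $\Gamma(W,x)$ unchanged. So Lemma 5 applies, with $\theta=\theta_W$ and

$$\rho_e=\xi+\sum_{v\in W:\ e\in\delta(v)}F_v'(H_v(x)).$$

Suppose that $E_x\ne\emptyset$. Since every $\rho_e$ is positive, Lemma 5 shows that $S\ne\emptyset$.

For $v\in S$, let $a_v=|E_x\cap\delta(v)|$. The node $v$ is unsafe, and at most $b_v$ elements of $\delta(v)$ have $x_e=1$. So $a_v\ge6\Delta$. Also $H_v(x)\le a_v$, and

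$$H_v(x)\le2\sum_{e\in E_x\cap\delta(v)}\sqrt{x_e}\le2\sqrt{a_vb_v}.$$

These three bounds give $a_vF_v'(H_v(x))\ge6$.

Let $\rho'_e$ be the sum of $F_v'(H_v(x))$ over the nodes $v\in S$ with $e\in\delta(v)$. Then $\rho'_e\le\rho_e$ because $S\subseteq W$, and $\rho'_e\le1$ by (A). Therefore

$$\sum_{e\in E_x}\frac{\rho_e}{1+\rho_e}\ \ge\ \frac12\sum_{e\in E_x}\rho'_e\ =\ \frac12\sum_{v\in S}a_vF_v'(H_v(x))\ \ge\ 3|S|.$$

This contradicts Lemma 5. ∎

So $x=1_T$ for a basis $T$, and $T$ is good because $x\in D$. Hence

$$\Gamma(W,x)=-\sum_{v\notin W}\varphi_v(\deg_T(v))\le0.$$

It follows that $\Gamma\le0$ everywhere.

Let $\lambda^*$ minimize $f$, and let $x^*$ be the marginals of $\mu_{\lambda^*}$. Optimality gives $\nabla f(\lambda^*)\ge0$ and $\lambda^*\cdot\nabla f(\lambda^*)=0$. The first condition says that $x^*(\delta(v))\le b_v$ for all $v$, so $x^*\in D$. The second condition, (3), and $\Gamma(\emptyset,x^*)\le0$ give

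$$f^*\le\Phi_{\theta_\emptyset}(x^*)\le\Phi_{\hat\theta}(x^*)+\xi m\le\ln\sum_Te^{\hat\theta(T)}+\xi m.$$

Letting $M\to\infty$ and $\xi\to0$ proves (5). ∎

### 3.4 Proof of Theorem 3(2)

This part concerns spanning trees, and it is the only place where we use Theorem 1. Let

$$P_B=\{x\in P:\ x(\delta(v))\le B_v\ \forall v\}.$$

If $P_B$ is empty, return $0$. Otherwise let

$$\Psi=\max_{x\in P_B}\sum_ex_e\ln(w_e/x_e).$$

We prove that

$$\ln Z(B)-(n-1)\ \le\ \Psi\ \le\ \ln Z(B+1)+10n.\tag{8}$$

The ellipsoid method [15] computes a number $\widetilde\Psi\in[\Psi-1,\Psi]$ in polynomial time. By (8), $\widehat Z=e^{\widetilde\Psi-10n}$ is then as required.

For the left inequality, assume $Z(B)>0$ and let $x$ be the marginals of the $w$-weighted distribution on feasible trees. Subadditivity of entropy gives $\ln Z(B)\le\sum_e(h(x_e)+x_e\ln w_e)$. Now use $h(s)\le s\ln(1/s)+s$ and $\sum_ex_e=n-1$.

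For the right inequality, let $\theta=\ln w$. Let $\hat\theta$ equal $\ln w$ on trees with degrees at most $B+1$, and $\ln w-M$ on the others. Put $H_E(x)=\sum_eh(x_e)$ and

$$F(t)=\int_0^t\frac{6n\,ds}{\max\{6n,\ s^2/(4n)\}}\ \le\ 2\sqrt{24}\,n\ <\ 10n.$$

Let $x$ maximize $\Gamma=\Phi_\theta-\Phi_{\hat\theta}-F(H_E)$ over $P_B$, and let $a=|E_x|$. Replace $F$ by its tangent as before. Lemma 5, with $S=V$ and $\rho_e=F'(H_E(x))\le1$, gives

$$aF'(H_E(x))\le16n/3.$$

Since $H_E(x)\le2\sqrt{an}$, the inequality $a\ge6n$ would imply $aF'(H_E(x))\ge6n$. So $a<6n$. Then $H_E(x)\le6n\ln2<\sqrt{24}\,n$, and hence $F(H_E(x))=H_E(x)$.

By subadditivity, $\Phi_\theta(x)\le\sum_ex_e\ln w_e+H_E(x)$. By Theorem 1 and the separation theorem, $x$ is a convex combination of trees with degrees at most $B+1$. So $\Phi_{\hat\theta}(x)\ge\sum_ex_e\ln w_e$. Thus $\Gamma(x)\le0$, and $\Gamma\le0$ on all of $P_B$.

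Finally, let $x^*$ attain $\Psi$. A product-weighted distribution on the bases of a matroid, with marginals $x^*$, has entropy at least $\sum_ex^*_e\ln(1/x^*_e)$ [7, Theorem 5.2]. Hence

$$\Psi\le\Phi_\theta(x^*)\le\Phi_{\hat\theta}(x^*)+10n\le\ln\sum_Te^{\hat\theta(T)}+10n.$$

Letting $M\to\infty$ proves (8). ∎

Inequality (8) is a van der Waerden-type bound. For example, in a $d$-regular, $d$-edge-connected graph, the point $x_e=2(n-1)/(nd)$ lies in $P$ and has degrees below two. Such a graph therefore has at least $e^{-10n}(d/2)^{n-1}$ spanning trees of maximum degree at most three. It has at most $d^{n-1}$ spanning trees in all.

### 3.5 Analysis: Running time

We may assume $B_v\le m$, since larger bounds are vacuous. Step 1 is a linear program with a separation oracle [15]. It can be omitted when $Z(B)>0$ is known. Exponentials are evaluated to polynomially many bits throughout.

**Claim 2.** *Suppose that step 1 does not return. Then $f$ attains its minimum. For any $\xi>0$, with probability at least $1-\xi$, Algorithm 1 finds $\bar\lambda$ with $f(\bar\lambda)\le f^*+\xi$ and estimates $e^{f(\bar\lambda)}$ within a factor $1\pm\xi$. The time is polynomial in the input length and $1/\xi$.*

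*Proof.* Let

$$\Lambda=m\big(1+\max_e|\ln w_e|\big)+\sum_v\max_{0\le d\le m}\varphi_v(d).$$

This is polynomially bounded for our choices of penalties, and $f(0)\le\Lambda$. By step 1, some distribution on bases has expected degrees at most $B_v\le b_v-1$. Averaging the logarithms of the summands of (2) over it gives

$$f(\lambda)\ge-\Lambda+\sum_v\lambda_v.$$

So $f$ has a minimizer in the box $[0,2\Lambda]^V$. Let $L_0$ be the diameter of this box.

Inside the box, $\ln(1/\min_T\mu_\lambda(T))$ is polynomially bounded. By Lemma 4 we can sample from $\mu_\lambda$ in polynomial time. By Hoeffding's inequality, polynomially many samples give every gradient in step 3 to within $\xi/(2L_0)$ in Euclidean norm, with the required probability.

The estimated gradients have norm at most $L_1=\sum_v(b_v+m)$. Take $t^*=\lceil(2L_0L_1/\xi)^2\rceil$ and $\tau=L_0/(L_1\sqrt{t^*})$. The standard bound for projected gradient descent gives

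$$f(\bar\lambda)-f^*\le L_0L_1/\sqrt{t^*}+\xi/2\le\xi.$$

Step 4 is the usual self-reduction [16]. Repeatedly use samples to find a new element whose conditional marginal is at least $1/(2m)$. Estimate this marginal and condition on the element. Each conditional measure is soft, so Lemma 4 applies to it. After $r$ rounds we have a basis $T$ and an estimate of $\mu_{\bar\lambda}(T)$. The summand of $T$ in (2), divided by $\mu_{\bar\lambda}(T)$, equals $e^{f(\bar\lambda)}$. ∎

Taking $\xi=\varepsilon/4$ completes the proofs of Theorems 2, 3(1) and 5.

### 3.6 Proof of Theorem 4

Assume $B_v\le n$. Run Algorithm 1 with $\varphi_v=q_v$ and $b_v=B_v+1$, and output an approximate sample from $\mu_\lambda$ for $\lambda=\bar\lambda$. Condition (6) is not needed here. Suppose first that $f(\lambda)\le f^*+\xi$ and that the sample is exact.

The Hessian of $f$ is the covariance matrix of the degrees, so its norm is at most $n^3$. Compare $f(\lambda)$ with the values of $f$ along the ray $\lambda+s\mathbf e_v$, $s\ge0$, and at the point $(1-\sqrt\xi)\lambda$. This gives

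$$\mathbb E\deg_T(v)\le b_v+\sqrt{2n^3\xi},\qquad\lambda\cdot\nabla f(\lambda)\le\sqrt\xi\,\big(1+n^3\|\lambda\|^2/2\big).$$

For a small inverse polynomial $\xi$, we get $\mathbb E\deg_T(v)\le B_v+2$. By (3), (4) and $g\le1$, we also get

$$H(T)+\mathbb E\ln w(T)\ge\ln Z(B)-\varepsilon/2.$$

For the degrees, fix $v$ and an integer $t\ge8$. Markov's inequality gives $\Pr[\deg_T(v)\le B_v+2]\ge1/(n+3)$. In the notation of Lemma 3, it follows that

$$N_v(t)\ge\frac{e^{-\kappa(t+3)^2/2}}{n+3}\ge\frac{e^{-\kappa t^2}}{n+3}.$$

Since $N_v(0)=1$, log-concavity gives $N_v(-t)\le1/N_v(t)$. If $d\ge B_v+3t$, then $q_v(d)-q_v(d-t)\ge2\kappa t^2$. With $\kappa=1/8$, Markov's inequality now gives

$$\Pr[\deg_T(v)\ge B_v+3t]\le e^{-2\kappa t^2}N_v(-t)\le(n+3)e^{-t^2/8}.$$

A union bound with $t=O(\sqrt{\log(n/\varepsilon)})$ makes the total probability of a larger violation at most $\varepsilon/2$.

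It remains to allow for sampling error and for the failure probability in Claim 2. The entropy and $|\ln w(T)|$ are polynomially bounded. Making both errors a sufficiently small inverse polynomial therefore changes each guarantee by at most $\varepsilon/2$. Averaging over the random prices preserves the first guarantee, because entropy is concave. ∎
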